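# Variable metric hard thresholding for $\ell_0$ minimization with diagonal plus low-rank metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable metric methods for $\ell_0$ minimization need the hard thresholding operator in a non-diagonal metric. We approximate this operator for every metric that differs from a diagonal one by rank $r$, including limited-memory BFGS metrics, at a cost independent of the condition number. Exact evaluation is NP-hard for $r=1$, but relative accuracy $\varepsilon$ is attainable in time $(2n/\varepsilon)^{O(r+1)}$. If $O(s+r)$ nonzero entries are allowed in place of $s$, any fixed relative accuracy is attainable in randomized time $2^{O(r)}\mathrm{poly}(n)$. We give a rule for selecting the metric and obtain a linearly convergent thresholding method. For Gaussian measurements whose known covariance has $r$ arbitrarily large or small outlying eigenvalues, it recovers $s$-sparse signals in polynomial time from $O((s+r)\log n+sr)$ measurements. For fixed $r$, the optimal number $O(s\log(en/s))$ suffices. The previous polynomial-time bounds known to us are at least quadratic in $s$.

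## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^n} H(x):=f(x)+\lambda\|x\|_0,\tag{1.1}$$
with $f$ smooth and convex, and its counterpart with the constraint $\|x\|_0\le s$. The proximal iterative hard thresholding (PIHT) method [2] replaces $f$ by a quadratic model whose Hessian is a multiple of the identity. A variable metric method uses a positive definite matrix $B$ instead, and must then solve
$$\min_x\ \tfrac12\|x-z\|_B^2+\lambda\|x\|_0,\qquad \|x\|_B^2:=x^TBx.\tag{1.2}$$
By trying $s=0,\dots,n$, this reduces to *hard thresholding in the metric $B$*:
$$\rho_s(z):=\min\{\|x-z\|_B:\ \|x\|_0\le s\}.\tag{1.3}$$

Zhang and Zhang [1] ask for a choice of metric that keeps the proximal step affordable, preserves convergence and improves performance. Their VMEPIHT method avoids (1.2): it selects the support by a Euclidean PIHT step and then applies a quasi-Newton matrix on that support.

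One outlying eigenvalue can defeat such a selection. Let
$$f(x)=\tfrac12\|x-z\|_Q^2,\qquad Q=I+M\mathbf 1\mathbf 1^T,\qquad z=M^{1/4}(e_1-e_2),\qquad \lambda=1,\qquad M\ge1.$$
The Lipschitz constant $L$ of $\nabla f$ exceeds $M$, and $\|\nabla f(0)\|_\infty^2=\sqrt M<2\lambda L$. So PIHT and VMEPIHT never leave $0$, although $H(0)=\sqrt M$ and $H(z)=2$. This is a reason to use the metric in the thresholding step itself.

Three lines of earlier work bear on this question.

The first is proximal calculus. For a *convex* penalty, the proximal operator in a diagonal plus or minus rank-$r$ metric reduces to an equation in $r$ unknowns [3]. Limited-memory methods for nonconvex problems are studied in [4]. For the $\ell_0$ penalty, however, a stationary point of the subproblem can be far from optimal.

The second treats special cases of (1.3). Suppose that $B$ minus a positive diagonal matrix has $p$ positive and $q$ negative eigenvalues.

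- For $p=0$ and fixed $q$, the methods of Gao and Li [5] and Del Pia, Dey and Weismantel [6] give exact polynomial algorithms. This case is a robust regression problem. Sampling methods for related problems are due to Berman and Karpinski [7] and Clarkson, Wang and Woodruff [8].
- For $q=0$, the Shapley–Folkman argument of Askari, d'Aspremont and El Ghaoui [9] loses $O(p)$ in sparsity.
- Bienstock and Chen [10] approximate structured quadratic programs with indicator variables, with tolerances measured on the scale of the data.

We know of no earlier relative-error algorithm that allows both signs and arbitrary conditioning.

The third concerns guarantees for sparse optimization. Greedy and thresholding methods compete with the best $s$-sparse point by using a sparsity proportional to $s$ times a restricted condition number [11, 12]. Under a small-set expansion hypothesis, this dependence cannot be made polynomially smaller in general [13]. Kelner, Koehler, Meka and Rohatgi treat Gaussian designs whose covariance $\Sigma$ has few outlying eigenvalues. Their first algorithm [14] is given $\Sigma$ and has a sample bound exponential in $s$. Their second [15] does not need $\Sigma$ and has a bound quadratic in $s$. They also give evidence that the quadratic dependence is necessary in that setting.

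Table 1 lists our guarantees for (1.3). Neither cost depends on the eigenvalues of $B$.

| Result | Nonzero entries | $\lVert x-z\rVert_B^2$ at most | Cost |
|---|---|---|---|
| Theorem 2.3 | $s$ | $(1+\varepsilon)\rho_s(z)^2$ | $(2n/\varepsilon)^{O(p+q+1)}$ |
| Theorem 2.5, any $t\ge1$ | $2p+O((s+q+sq/t)/\varepsilon)$ | $(1+\varepsilon)\rho_s(z)^2$ | $e^{4t}\,\mathrm{poly}(n)$, randomized |

*Table 1: Hard thresholding in a diagonal plus low-rank metric.*

Section 2 proves these results, shows where they cannot be improved, and describes the resulting method. Section 3 proves convergence, explains how to select the metric, and derives the recovery bounds. Those bounds assume, as [14] does, that $\Sigma$ is known.

## 2. Algorithm

### 2.1. Preliminaries

Write $[n]=\{1,\dots,n\}$. Subscripts by index sets denote subvectors and submatrices, and $\|\cdot\|$ is the Euclidean norm. Costs count operations on real numbers, with square roots, symmetric eigendecompositions and random samples available as primitives.

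**Definition 2.1.** A symmetric matrix $B\succ0$ belongs to $\mathcal M(p,q)$ if it is given together with a diagonal matrix $D\succ0$ such that $B-D$ has at most $p$ positive and at most $q$ negative eigenvalues.

A BFGS update adds one positive semidefinite rank-one matrix and subtracts another. So a limited-memory BFGS metric with $T$ pairs lies in $\mathcal M(T,T)$.

Diagonal scaling preserves supports, so in solving (1.3) we may assume $D=I$. Take $p,q$ to be the actual numbers of positive and negative eigenvalues. The spectral theorem gives
$$B=I+UU^T-VV^T,\qquad U\in\mathbb R^{n\times p},\quad V\in\mathbb R^{n\times q},\quad V^TV\prec I,\quad p+q\le n.$$
With the invertible matrix $E=(I-V^TV)^{1/2}$, expanding the squares shows that
$$\|d\|_B^2=\min_{v\in\mathbb R^q}\big\{\|d-Vv\|^2+\|Ev\|^2+\|U^Td\|^2\big\}.\tag{2.1}$$

A *maximal basis* of a finite spanning family of vectors is a basis from the family with the largest absolute determinant. By Cramer's rule, every member of the family has coordinates in $[-1,1]$ in this basis.

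For $a_1,\dots,a_n\in\mathbb R^d$ and $R\subseteq[n]$, define the leverage
$$\ell_i(R)=\min\Big\{\|\alpha\|^2:\ a_i=\sum_{j\in R}\alpha_ja_j\Big\},\qquad \min\emptyset=\infty.$$
It is nonincreasing in $R$. When finite, it equals $a_i^TG_R^+a_i$, where $G_R=\sum_{j\in R}a_ja_j^T$. Hence
$$\sum_{i\in R}\ell_i(R)=\operatorname{rank}G_R\le d.\tag{2.2}$$
The first part of the next lemma is the exchange argument from optimal design [16]. The second is the sampling argument of [17].

**Lemma 2.2.**

1. A set $R$ with $|R|\le2d$ and $\ell_i(R)\le3$ for all $i$ can be found in polynomial time.
2. If $R$ contains each index independently with probability $\pi>0$, then
$$\mathbb E\sum_i\min\{1,\ell_i(R\setminus\{i\})\}\le 2d/\pi.$$

*Proof.* 1. We may assume that the vectors span $\mathbb R^d$ and that $n>2d$. Deleting $i\in R$ multiplies $\det G_R$ by $1-\ell_i(R)$. Adding $i\notin R$ multiplies it by $1+\ell_i(R)$. If $|R|>2d$, then by (2.2) some deletion loses a factor of less than $2$.

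Starting from $[n]$, delete in this way until $|R|=2d$. Then, while some $\ell_i(R)>3$, add $i$ and make one more such deletion. Each exchange at least doubles the determinant. The determinant starts above $2^{-n}\det G_{[n]}$ and never exceeds $\det G_{[n]}$, so there are at most $n$ exchanges.

2. Put $\ell=\ell_i(R\setminus\{i\})$. Optimizing the coefficient of $a_i$ gives $\ell_i(R\cup\{i\})=\ell/(1+\ell)$, read as $1$ if $\ell=\infty$. This quantity is at least $\frac12\min\{1,\ell\}$, and it is independent of the event $i\in R$. The claim follows from
$$\pi\,\mathbb E\sum_i\ell_i(R\cup\{i\})=\mathbb E\sum_{i\in R}\ell_i(R)\le d.\qquad\square$$

### 2.2. Hard thresholding in the metric $B$

**Theorem 2.3.** Given $B\in\mathcal M(p,q)$, $z\in\mathbb R^n$, $s\ge0$ and $\varepsilon\in(0,1]$, one can compute $x$ with
$$\|x\|_0\le s,\qquad \|x-z\|_B^2\le(1+\varepsilon)\rho_s(z)^2$$
in $(2n/\varepsilon)^{O(p+q+1)}$ operations. Problem (1.2) can be solved within a factor $1+\varepsilon$ with the same bound on the cost.

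*Proof.* The idea is that guessing two maximal bases removes all ill-conditioning, after which a polynomially fine grid is accurate enough.

Let $u_1,\dots,u_n$ be the rows of $U$, and let $u_{n+1},\dots,u_{n+p}$ be the unit vectors of $\mathbb R^p$. Put $\phi_i(v)=z_i+(Vv)_i$. Consider pairs $(v,w)\in\mathbb R^q\times\mathbb R^{n+p}$ with
$$U^TVv+\sum_{i=1}^{n+p}w_iu_i=0.\tag{2.3}$$
Such a pair defines a point $x$ by $x_i=\phi_i(v)+w_i$ for $i\in[n]$. The last $p$ entries of $w$ equal $-U^T(x-z)$, so (2.1) gives
$$\|x-z\|_B\le\|(w,Ev)\|.\tag{2.4}$$
Let $x^*$ solve (1.3), with support $S$ and value $\rho$. By (2.1), it comes from a pair $(v^*,w^*)$ with $\|(w^*,Ev^*)\|=\rho$. Put $S^+=S\cup\{n+1,\dots,n+p\}$.

The algorithm tries all the guesses below, discards those for which the construction is undefined, and returns the best $s$-sparse point it produces. We analyze the correct guesses.

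*Step 1: a basis inside the support.* Guess the index set $P$ of a maximal basis of $\{u_i:i\in S^+\}$. There are at most $(2n)^p$ choices. Let $\bar u_i$ be the coordinate vector of $u_i$ in this basis, and set
$$Z=\{i:\|\bar u_i\|_\infty>1\},\qquad F=[n+p]\setminus(P\cup Z),\qquad s'=s-|P\cap[n]|.$$
Then $Z\subseteq[n]\setminus S$, $|F|\le n$ and $|F\cap S|\le s'$. We impose $w_i=-\phi_i(v)$, that is $x_i=0$, for $i\in Z$. Equation (2.3) becomes
$$w_P=-\psi(v)-\sum_{i\in F}w_i\bar u_i\tag{2.5}$$
for a known affine map $\psi:\mathbb R^q\to\mathbb R^p$. The optimal pair satisfies (2.5), so $\|\psi(v^*)\|_\infty\le\|w^*\|_1\le\sqrt{2n}\,\rho$.

*Step 2: a basis outside the support.* Let $\mathcal L$ be the family of affine functions consisting of the $\phi_i$ with $i\notin S$, the components of $Ev$, and the components of $\psi$. Each has absolute value at most $\sqrt{2n}\,\rho$ at $v^*$. Their linear parts span $\mathbb R^q$, because $E$ is invertible.

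Guess members $\chi_1,\dots,\chi_q$ whose linear parts form a maximal basis. They are drawn from $n+p+q$ known functions, so there are at most $(2n)^q$ choices. For every $v$,
$$|\chi(v)-\chi(v^*)|\le\sum_{j=1}^q|\chi_j(v)-\chi_j(v^*)|\qquad(\chi\in\mathcal L).\tag{2.6}$$

*Step 3: the scale of $\rho$.* Let $v^0$ be the common zero of the $\chi_j$. By (2.6),
$$|\chi(v^0)|\le(q+1)\sqrt{2n}\,\rho\le3n^2\rho\qquad(\chi\in\mathcal L).$$
Set $w_i=0$ on $F\setminus[n]$ and on the $s'$ indices of $F\cap[n]$ with the largest $|\phi_i(v^0)|$ (on all of them if there are fewer). Set $w_i=-\phi_i(v^0)$ on the rest of $F\cup Z$, and define $w_P$ by (2.5).

Since $|F\cap S|\le s'$, we have $|w_i|\le3n^2\rho$ on $F\cup Z$, and therefore $\|w_P\|_\infty\le6n^3\rho$. The resulting point $x^0$ is $s$-sparse. By (2.4), the number $\bar\rho=\|x^0-z\|_B$ satisfies
$$\rho\le\bar\rho\le9n^4\rho.$$
If $\bar\rho=0$, we are done. Otherwise put $\tau=\varepsilon\bar\rho/(135n^7)$.

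*Step 4: discretization.* Guess the numbers $\chi_j(v^*)$ rounded toward zero to $\tau\mathbb Z$. They lie in $[-2n\bar\rho,2n\bar\rho]$. Let $\hat v$ be the point at which the $\chi_j$ take these values. By (2.6),
$$|\chi(\hat v)-\chi(v^*)|\le n\tau\qquad(\chi\in\mathcal L).\tag{2.7}$$
For each $i\in F$ allow two kinds of choice, both subject to $|w_i|\le2\bar\rho$:

- the *zero* choice $w_i=-\phi_i(\hat v)$, if $i\le n$;
- a *free* choice $w_i\in\tau\mathbb Z$.

Process the indices of $F$ by dynamic programming. The state has two parts. One is the number of free choices made at indices in $[n]$. The other is the sum of the vectors $w_i\bar u_i$, each first rounded to a nearest point of $\tau\mathbb Z^p$. For each state keep a sequence of choices that minimizes $\sum w_i^2$. Complete each final sequence with at most $s'$ counted choices by $w_i=-\phi_i(\hat v)$ on $Z$ and by (2.5). The resulting points are $s$-sparse.

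Since $\|\bar u_i\|_\infty\le1$ on $F$, there are $(2n/\varepsilon)^{O(p+1)}$ states and transitions. There are $(2n/\varepsilon)^{O(q)}$ choices of $\hat v$. These counts also hold for wrong guesses, so the cost is as claimed.

*Step 5: the error.* Define $\hat w_i=-\phi_i(\hat v)$ for $i\in[n]\setminus S$. For $i\in F\cap S^+$, let $\hat w_i$ be $w_i^*$ rounded toward zero to $\tau\mathbb Z$. By (2.7), $|\hat w_i-w_i^*|\le n\tau$ on $F\cup Z$. So $\hat w_F$ is an allowed sequence with at most $s'$ counted choices.

Let $\tilde w$ be the completed sequence that the program keeps for the same final state. Then
$$\|\tilde w_F\|\le\|\hat w_F\|,\qquad \tilde w_Z=\hat w_Z,\qquad \Big\|\sum_{i\in F}(\tilde w_i-\hat w_i)\bar u_i\Big\|_\infty\le n\tau.$$
By (2.5) and (2.7), $\|\tilde w_P-w_P^*\|_\infty\le n\tau+n^2\tau+n\tau\le3n^2\tau$. Thus $(\hat w_{F\cup Z},\tilde w_P,E\hat v)$ differs from $(w^*,Ev^*)$ by at most $3n^2\tau$ in each of at most $2n$ entries. By (2.4), the point $x$ defined by $(\hat v,\tilde w)$ satisfies
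$$\|x-z\|_B\le\rho+5n^3\tau\le(1+\varepsilon/3)\rho.$$
Squaring proves the first claim. For (1.2), take the best output over $s=0,\dots,n$. $\square$

We next remove the rank from the exponent of $n$. The following lemma shows that it is enough to find a small set outside which the optimal point has small $\ell_1$ norm. Its recursion is the classical one for orthogonal greedy approximation [18].

**Lemma 2.4.** Let $B\in\mathcal M(p,q)$ with $D=I$. Given $z$, $T\subseteq[n]$ and an integer $N\ge1$, one can compute in $\mathrm{poly}(n)$ operations a point $x$ with $\|x\|_0\le|T|+2p+N$ such that, for every $x^*$,
$$\|x-z\|_B^2\le\|x^*-z\|_B^2+16\|x^*_{T^c}\|_1^2/N.$$

*Proof.* Apply Lemma 2.2(1) to the rows of $U$ to obtain $R$. For each $i\notin R$ there is a vector $\tilde e_i=e_i-\sum_{j\in R}\alpha_je_j$ with $U^T\tilde e_i=0$ and $\|\alpha\|^2\le3$. Hence $\|\tilde e_i\|_B^2\le\|\tilde e_i\|^2\le4$.

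Start with $T_0=T\cup R$. Let $x^j$ be the $B$-orthogonal projection of $z$ onto the vectors supported in $T_j$, and put $r^j=z-x^j$. Form $T_{j+1}$ by adding an index that maximizes $|\langle r^j,e_i\rangle_B|$. Stop at $j=N$, or earlier if $r^j=0$.

Put $\rho=\|x^*-z\|_B$, $\beta=\|x^*_{T^c}\|_1$ and $\Delta_j=\|r^j\|_B^2-\rho^2$. If $\beta=0$, then $\Delta_0\le0$ and we are done. Otherwise, as long as $\Delta_j>0$,
$$\beta\max_i|\langle r^j,e_i\rangle_B|\ge\langle r^j,x^*\rangle_B\ge\|r^j\|_B^2-\rho\|r^j\|_B\ge\Delta_j/2.$$
For the chosen index, $\langle r^j,\tilde e_i\rangle_B=\langle r^j,e_i\rangle_B$. A line search along $\tilde e_i$ therefore gives
$$\Delta_{j+1}\le\Delta_j-\Delta_j^2/(16\beta^2).$$
So $1/\Delta_j$ grows by at least $1/(16\beta^2)$ per step while $\Delta_j$ remains positive. Hence $\Delta_N\le16\beta^2/N$. $\square$

**Theorem 2.5.** Let $B\in\mathcal M(p,q)$, $z\in\mathbb R^n$, $s\ge1$, $t\ge1$, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. A randomized algorithm using $e^{4t}\,\mathrm{poly}(n)\log(2/\delta)$ operations returns $x$ with
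$$\|x\|_0\le2p+O\Big(\frac{s+q+sq/t}{\varepsilon}\Big).$$
With probability at least $1-\delta$, it satisfies $\|x-z\|_B^2\le(1+\varepsilon)\rho_s(z)^2$. The implied constant and the polynomial are absolute.

*Proof.* Assume $D=I$. If $z$ is $s$-sparse, return it. Otherwise $\rho=\rho_s(z)>0$. Let $a_i\in\mathbb R^{q+1}$ be the rows of the matrix $[z,V]$, and put
$$\pi=\min\{1/2,\ t/s\},\qquad k_0=s+8(q+1)/\pi=O(s+q+sq/t).$$
One trial samples some rows, guesses the optimal residuals on them by Gaussian noise, and extrapolates the guess to the other rows:

1. Put each index into $R$ independently with probability $\pi$. Let $T_1=\{i:\ell_i(R)>1\}$. If $|T_1|>k_0$, the trial returns $0$.
2. For $i\notin T_1$, let $\alpha_i\in\mathbb R^R$ be the coefficient vector attaining $\ell_i(R)$. Draw a standard Gaussian vector $\zeta\in\mathbb R^R$ and put $y_i=\langle\alpha_i,\zeta\rangle$. Let $T_2$ consist of the $s$ indices outside $T_1$ with the largest $|y_i|$ (all of them if there are fewer).
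3. Apply Lemma 2.4 with $T=T_1\cup T_2$ and $N=\lceil400k_0/\varepsilon\rceil$.

Every trial meets the sparsity bound. We show that it meets the error bound with probability at least $\frac14e^{-4t}$. The best of $\lceil4e^{4t}\ln(1/\delta)\rceil$ trials then proves the theorem.

Let $x^*$ solve (1.3), with support $S$. By (2.1), $x^*=z+Vv+w$ for some $v$ and some $w$ with $\|w\|\le\rho$. Put
$$\xi=\frac{\sqrt s}{\rho}(z+Vv).$$
Then $\|\xi_{S^c}\|^2\le s$. Since $\xi$ lies in the column space of $[z,V]$, we also have $\xi_i=\langle\alpha_i,\xi_R\rangle$ for $i\notin T_1$.

*The sample.* The event $R\cap S=\emptyset$ has probability at least $(1-\pi)^s\ge e^{-2t}$. Conditioned on it, $R$ is an independent sample of $S^c$. So $\mathbb E\|\xi_R\|^2\le\pi s\le t$, and Lemma 2.2(2), applied to the rows in $S^c$, gives
$$\mathbb E\sum_{i\notin S}\min\{1,\ell_i(R)\}\le2(q+1)/\pi.$$
The indices in $S$ add at most $s$ to this sum. By Markov's inequality, with conditional probability at least $1/2$,
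$$\|\xi_R\|^2\le4t,\qquad \sum_{i=1}^n\min\{1,\ell_i(R)\}\le k_0.\tag{2.8}$$
Fix such an $R$. Then $|T_1|\le k_0$ and $\sum_{i\notin T_1}\|\alpha_i\|^2\le k_0$.

*The guess.* Let $\gamma$ be the standard Gaussian measure on $\mathbb R^R$, and let
$$\mathcal E=\Big\{\omega:\ \sum_{i\notin T_1}\langle\alpha_i,\omega\rangle^2\le2k_0\Big\}.$$
Markov's inequality gives $\gamma(\mathcal E)\ge1/2$. Since $\mathcal E$ is symmetric, (2.8) yields
$$\gamma(\xi_R+\mathcal E)=e^{-\|\xi_R\|^2/2}\int_{\mathcal E}\cosh\langle\xi_R,\omega\rangle\,d\gamma(\omega)\ge\tfrac12e^{-2t}.$$
So, with total probability at least $\frac14e^{-4t}$, the trial reaches step 3 and $\|y-\xi_{T_1^c}\|\le\sqrt{2k_0}$.

*The completion.* On this event, the choice of $T_2$ gives
$$\|y_{T^c}\|\le\|y_{(T_1\cup S)^c}\|\le\sqrt s+\sqrt{2k_0}.$$
Hence $\|\xi_{T^c}\|\le\sqrt s+2\sqrt{2k_0}\le4\sqrt{k_0}$, and so $\|x^*_{T^c}\|\le5\rho\sqrt{k_0/s}$. As $x^*$ is $s$-sparse, $\|x^*_{T^c}\|_1\le5\rho\sqrt{k_0}$. Lemma 2.4 now gives
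$$\|x-z\|_B^2\le\rho^2+400k_0\rho^2/N\le(1+\varepsilon)\rho^2.\qquad\square$$

**Remark 1.** Fix $\varepsilon$. The choice $t=q+1$ gives sparsity $O(s+p+q)$ in time $2^{O(q)}\mathrm{poly}(n)$. The choice $t=\max\{1,\ln n\}$ gives polynomial time for all $p$ and $q$.

The next result shows that the approximation, the exponent in Theorem 2.3, and a trade-off of the kind in Theorem 2.5 are all needed. The reductions are of familiar types (compare [10, 20]). They concern rational input.

**Proposition 2.6.**

1. Solving (1.2) exactly is NP-hard for $B\in\mathcal M(1,0)$. This holds even if $B$ is one BFGS update of $I$ and is arbitrarily close to $I$.
2. Assume the exponential time hypothesis. No algorithm finds an $s$-sparse $x$ with $\|x-z\|_B^2\le2\rho_s(z)^2$ for $B\in\mathcal M(p,0)$ in time $n^{o(p)}$ times a polynomial in the input length.
3. For every constant $C$, it is NP-hard to find $x$ with $\|x\|_0\le C(s+q)$ and $\|x-z\|_B^2\le2\rho_s(z)^2$ for $B\in\mathcal M(0,q)$, when $q$ is part of the input.

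*Proof.* 1. Take a subset sum instance $c_1,\dots,c_N$ with target $c$. Use coordinates $0,\dots,N$ and put
$$z=(\tfrac12,1,\dots,1),\qquad w=\eta(-2c,c_1,\dots,c_N),\qquad B=(I-ww^T)^{-1},\qquad\lambda=\tfrac12,$$
with $\eta>0$ small. This $B$ is the BFGS update of $I$ with the pair $(w,Bw)$. For an index set $Z$,
$$\min_{x_Z=0}\|x-z\|_B^2=z_Z^T\big((B^{-1})_{ZZ}\big)^{-1}z_Z=\|z_Z\|^2+\frac{\langle w_Z,z_Z\rangle^2}{1-\|w_Z\|^2}.$$
Add $N+1-|Z|$ and minimize over $Z$. It follows that twice the value of (1.2) is at least $N+\frac14$. Equality holds exactly when some $Z\ni0$ has $\langle w_Z,z_Z\rangle=0$, that is, when some subset sums to $c$.

2. Under the hypothesis, one cannot decide in time $n^{o(s)}$ whether $s$ of $n$ integers $c_i$, each with $O(s\log n)$ bits, sum to a target $c$ [19]. We may assume that $n>s$. We may also assume that the $c_i$ are distinct, by replacing $c_i$ with $(sn+1)c_i+i$ and trying $sn$ targets.

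Let $U$ have rows $(1,c_i,\dots,c_i^s)$. Choose $z$ with $U^Tz=b:=(0,\dots,0,1,c)$, and put $B=I+MUU^T$. For $|S|=s$, the rows in $S$ span the hyperplane orthogonal to the coefficient vector $\gamma_S$ of $\prod_{i\in S}(X-c_i)$. Moreover $\langle\gamma_S,b\rangle=c-\sum_{i\in S}c_i$.

If a solution exists, some $s$-sparse $x$ has $U^Tx=b$. Then $\rho_s(z)^2\le2^{\mathrm{poly}}$, independently of $M$, where poly denotes a polynomial in the length of the instance. If no solution exists, then $\rho_s(z)^2\ge M/\max_S\|\gamma_S\|^2\ge M2^{-\mathrm{poly}}$. An $M$ with polynomially many bits separates the two cases by more than a factor $2$.

3. It is NP-hard to approximate, within any constant factor, the least number of equations whose deletion makes a rational system $Wy=z$ solvable [21]. Take an unsolvable system with $q$ unknowns. Repeat every equation $q$ times, so that the optimum $s$ is at least $q$. Let $\Pi$ be the orthogonal projection onto the range of $W$, and put $B=I-(1-\eta)\Pi$.

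Choosing $x=z-Wy$, for an optimal $y$ of polynomial size, shows that $\rho_s(z)^2\le\eta2^{\mathrm{poly}}$. So for any $x$ as in the statement, the equations outside its support have squared least squares residual at most $\eta2^{\mathrm{poly}}$. A nonzero residual of a subsystem is at least $2^{-\mathrm{poly}}$. For a suitable $\eta$ with polynomially many bits, these equations are therefore solvable. Trying every $s$ and testing solvability gives a $2C$-approximation. $\square$

### 2.3. VMHT method

Fix $s\ge1$, and fix the algorithm of Theorem 2.3 or of Theorem 2.5 with $\varepsilon=1$. Denote its output by $\mathcal T_B(z)$, and let $k\ge s$ be its sparsity bound on $\mathcal M(p+1,q)$. Thus a successful call satisfies
$$\|\mathcal T_B(z)\|_0\le k,\qquad \|\mathcal T_B(z)-z\|_B^2\le2\rho_s(z)^2.\tag{2.9}$$

Methods with approximate projections need two operations: pruning a vector, and finding coordinates that capture a fixed share of the possible decrease. These are the tail and head approximations of Hegde, Indyk and Schmidt [22]. Here the second reduces to the first by a rank-one change of the metric. This change adds a positive direction, so both signs are needed even when $B$ has only negative ones.

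**Lemma 2.7.** Let $B\in\mathcal M(p,q)$, $g\in\mathbb R^n$ and $J\subseteq[n]$. Put $h(X)=g_X^T(B_{XX})^{-1}g_X$ for $X\subseteq[n]$. One successful thresholding call gives a set $J'\supseteq J$ with
$$|J'|\le|J|+k,\qquad h(J')\ge\tfrac13\max_{|S|\le s}h(J\cup S).$$

*Proof.* We may assume $g\ne0$ and $J\neq[n]$. Let $h^*$ be the maximum above, and put $h_0=\frac13\max_ig_i^2/B_{ii}\le h^*/3$. Consider
$$\varphi(d)=\|d\|_B^2+(\langle g,d\rangle-1)^2/h_0.$$
If $h(X)>0$, the least value of $\|d\|_B^2$ among vectors supported in $X$ with $\langle g,d\rangle=a$ is $a^2/h(X)$. Minimizing over $a$ gives
$$\min_{\operatorname{supp}d\subseteq X}\varphi(d)=\frac1{h_0+h(X)},\tag{2.10}$$
which also holds if $h(X)=0$.

The quadratic part of $\varphi$ has matrix $B'=B+gg^T/h_0\in\mathcal M(p+1,q)$. Minimizing $\varphi$ over $d_J$ leaves a function $\|d_{J^c}-z\|_G^2+c$. Here $c=\min\varphi\ge0$, and $G$ is the Schur complement of $B'_{JJ}$ in $B'$.

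The matrix $B'-\operatorname{diag}(0,D_{J^cJ^c})$ has at most $p+1+|J|$ positive and at most $q$ negative eigenvalues. Its block $B'_{JJ}$ is positive definite, with Schur complement $G-D_{J^cJ^c}$. Additivity of inertia shows that $G\in\mathcal M(p+1,q)$.

Let $J'=J\cup\operatorname{supp}\mathcal T_G(z)$. By (2.9), (2.10) and $c\ge0$, we have $h_0+h(J')\ge(h_0+h^*)/2$. Hence $h(J')\ge(h^*-h_0)/2\ge h^*/3$. $\square$

For $\kappa\ge1$, put $N=\lceil3\kappa\ln(25\kappa)\rceil$ and $K=(N+1)k+s$.

**Assumption A.** The function $f$ is differentiable and $B\in\mathcal M(p,q)$. Whenever $|\operatorname{supp}x\cup\operatorname{supp}y|\le K$,
$$\tfrac12\|y-x\|_B^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac\kappa2\|y-x\|_B^2.$$

This assumption places no bound on the Euclidean restricted condition number of $f$. The *variable metric hard thresholding* (VMHT) method is as follows.

---

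**VMHT method**

Let $x_0=0$. For $j=0,1,2,\dots$:

1. Set $y=x_j$ and $J=\operatorname{supp}x_j$.
2. Repeat $N$ times: compute $g=\nabla f(y)$, replace $J$ by the set $J'$ of Lemma 2.7, and update
$$y_J\leftarrow y_J-\kappa^{-1}(B_{JJ})^{-1}g_J.$$
3. Set $x_{j+1}=\mathcal T_B(y)$.

---

**Remark 2.** The update in step 2 is a variable metric step on a coordinate subspace, as in VMEPIHT. The difference is that the subspace is also chosen in the metric.

## 3. Convergence

The first estimate below is the usual greedy one [11], with the condition number measured in the metric $B$.

**Theorem 3.1.** Suppose that Assumption A holds and that the thresholding calls succeed. Let $x^*$ be any $s$-sparse point, and put
$$\nu=\max\{\langle\nabla f(x^*),d\rangle:\ \|d\|_0\le K,\ \|d\|_B\le1\}.$$

1. Each inner step $y\mapsto y^+$ satisfies
$$f(y^+)-f(x^*)\le\Big(1-\frac1{3\kappa}\Big)\big(f(y)-f(x^*)\big).$$
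2. For every $j$, we have $\|x_j\|_0\le k$ and
$$\|x_j-x^*\|_B\le2^{-j}\|x^*\|_B+10\nu.$$

*Proof.* Throughout a round $|J|\le(N+1)k$, so Assumption A applies to all pairs of points used below.

1. Let $S=\operatorname{supp}x^*$. The vector $x^*-y$ is supported in $J\cup S$. The lower bound in Assumption A therefore gives $f(x^*)\ge f(y)-\frac12h(J\cup S)$. The upper bound and Lemma 2.7 give
$$f(y^+)\le f(y)-\frac{h(J')}{2\kappa}\le f(y)-\frac{h(J\cup S)}{6\kappa}\le f(y)-\frac{f(y)-f(x^*)}{3\kappa}.$$

2. Put $e_j=\|x_j-x^*\|_B$, and let $e=\|y-x^*\|_B$ at the end of step 2. Since $(1-1/(3\kappa))^N\le1/(25\kappa)$, part 1 and Assumption A give
$$\tfrac12e^2-\nu e\le f(y)-f(x^*)\le\frac1{25\kappa}\Big(\frac\kappa2e_j^2+\nu e_j\Big).$$
Hence $(e-\nu)^2\le(\nu+e_j/5)^2$, and so $e\le2\nu+e_j/5$. By (2.9), $\|x_{j+1}-y\|_B\le\sqrt2\,e$. Therefore
$$e_{j+1}\le(1+\sqrt2)e\le e_j/2+5\nu,$$
and the claim follows by induction. $\square$

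### 3.1. Selection of the metric and guarantees when $f(x)=\|Ax-b\|^2/2$

We say that $Q\succ0$ *has $r$ outliers with bulk ratio $\kappa_0$* if, for some diagonal $D\succ0$, all but at most $r$ eigenvalues of $D^{-1/2}QD^{-1/2}$ lie in $[1,\kappa_0]$.

If $D$ is known, lower the eigenvalues in $[1,\kappa_0]$ to $1$ and scale back. This gives $B\preceq Q\preceq\kappa_0B$ with $B\in\mathcal M(p,q)$, where $p$ and $q$ count the large and the small outliers. The next rule does not need $D$.

**Lemma 3.2.** Suppose that $Q$ has $r$ outliers with bulk ratio $\kappa_0$. From $Q$, $r$ and $\kappa_0$ one can compute, in expected polynomial time, a metric $B\in\mathcal M(17r,17r)$ with
$$B\preceq Q\preceq4\kappa_0^2B.$$

*Proof.* Choose a uniformly random subset $R\subseteq[n]$, and let $\Delta$ be the diagonal matrix with
$$\Delta_{ii}=\min\{x^TQx:\ x_i=1,\ \operatorname{supp}x\subseteq R\cup\{i\}\}.$$
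This construction commutes with diagonal scaling, so we may analyze it with $D=I$. Let the columns of $Y$ be an orthonormal basis of the outlying eigenspace of $Q$. Then
$$x^TQx\ge\operatorname{dist}(x,\operatorname{range}Y)^2\quad\text{for all }x,\qquad x^TQx\le\kappa_0\|x\|^2\quad\text{if }Y^Tx=0.$$

Take leverages with respect to the rows of $Y$. Call $i$ *good* if $\ell_i(R\setminus\{i\})\le1$ and $\ell_i(R^c\setminus\{i\})\le1$. By Lemma 2.2(2), the expected number of other indices is at most $8r$. So with probability at least $1/2$ there are at most $16r$ of them.

Let $i$ be good. The first leverage bound gives a vector $x$, feasible in the definition of $\Delta_{ii}$, with $Y^Tx=0$ and $\|x\|^2\le2$. Hence $\Delta_{ii}\le2\kappa_0$.

The second bound gives a vector $y$ supported in $R^c\cup\{i\}$ with $y_i=1$, $Y^Ty=0$ and $\|y\|^2\le2$. Every feasible $x$ has $\langle x,y\rangle=1$, and therefore $\operatorname{dist}(x,\operatorname{range}Y)^2\ge1/2$. Hence $\Delta_{ii}\ge1/2$.

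Consider the vectors supported on good indices with $Y^Tx=0$. They form a subspace of codimension at most $17r$, and on it
$$\frac1{2\kappa_0}\,x^T\Delta x\le x^TQx\le2\kappa_0\,x^T\Delta x.$$
By the Courant–Fischer theorem, $\Delta^{-1/2}Q\Delta^{-1/2}$ has at most $17r$ eigenvalues on each side of the interval $[1/(2\kappa_0),2\kappa_0]$. This property can be checked, so we repeat the trial until it holds. Then we lower the eigenvalues in the interval to $1/(2\kappa_0)$ and scale back. The result is the required $B$, with diagonal part $\Delta/(2\kappa_0)$. $\square$

With $Q=A^TA$, these rules supply the metric in the following theorem.

**Theorem 3.3.** Let $f(x)=\frac12\|Ax-b\|^2$, and suppose that $B\in\mathcal M(p,q)$ satisfies $B\preceq A^TA\preceq\kappa B$. Let $\varepsilon\in(0,1]$. After forming $A^TA$ and $A^Tb$, one can compute:

1. a point $x$ with $H(x)\le(1+\varepsilon)\kappa\min H$, in $(2n/\varepsilon)^{O(p+q+1)}$ operations;
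2. for any $s,t\ge1$, with probability at least $1-\delta$, a point $x$ with
$$f(x)\le(1+\varepsilon)\min_{\|y\|_0\le s}f(y),\qquad \|x\|_0=O\Big(\kappa\log\frac{2\kappa}{\varepsilon}\,\Big(s+p+q+\frac{sq}t\Big)\Big),$$
in $e^{4t}\,\mathrm{poly}(n,\kappa,\log(2/(\varepsilon\delta)))$ operations.

In particular, the global minimization of (1.1) has a fully polynomial approximation scheme whenever $A^TA\in\mathcal M(p,q)$ with $p$ and $q$ fixed.

*Proof.* Let $z$ minimize $f$, so that $f(x)=f(z)+\frac12\|x-z\|_{A^TA}^2$ with $f(z)\ge0$.

1. The function $H-f(z)$ lies between the objective of (1.2) and $\kappa$ times that objective. Apply Theorem 2.3.

2. Let $f_s$ be the minimum of $f$ over $s$-sparse points, and use the algorithm of Theorem 2.5. The point $y=\mathcal T_B(z)$ satisfies
$$f(y)-f_s\le f(y)-f(z)\le\kappa\rho_s(z)^2\le2\kappa f_s.$$
Here the inequalities of Assumption A hold for all $x$ and $y$. So the estimate of Theorem 3.1(1) holds for any number of inner steps. Perform $\lceil3\kappa\ln(2\kappa/\varepsilon)\rceil$ of them, starting from $y$, and divide the failure probability among the calls. Each step adds at most $k=O(s+p+q+sq/t)$ coordinates. $\square$

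Thus the condition number in the sparsity bounds of [11, 12] can be replaced by that of the bulk of the spectrum, at the price displayed in part 2.

### 3.2. Compressive sensing with correlated measurements

Let the rows of $A\in\mathbb R^{m\times n}$, $n\ge3$, be independent $N(0,\Sigma)$ vectors. We observe
$$b=Ax^*+\eta,\qquad \|x^*\|_0\le s,$$
where $1\le s\le n$ and $\eta\sim N(0,\sigma^2I)$ is independent of $A$.

**Theorem 3.4.** Suppose that $\Sigma\succ0$ has $r$ outliers with bulk ratio $\kappa_0$, and that $\Sigma$, $r$, $\kappa_0$ and $s$ are given. Let $\delta\in(0,1)$. There is a constant $C$, depending only on $\kappa_0$, with the following property. If $m\ge Cm_0$, then with probability at least $1-\delta$ the VMHT iterates satisfy
$$\|x_j-x^*\|_\Sigma\le C2^{-j}\|x^*\|_\Sigma+C\sigma\sqrt{m_0/m}\qquad\text{for all }j,$$
in each of the following cases.

1. With the algorithm of Theorem 2.3,
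$$m_0=s\log(en/s)+\log(1/\delta).$$
The iterates are $s$-sparse, and each round costs $m\,n^{O(r+1)}$ operations.
2. With the algorithm of Theorem 2.5 and $t=\ln n$,
$$m_0=(s+r)\log n+sr+\log(1/\delta).$$
Round $j$ costs $\mathrm{poly}(m,n)\log((j+2)/\delta)$ operations, with an exponent independent of $r$.

The costs also contain a factor that depends only on $\kappa_0$.

*Proof.* Apply Lemma 3.2 to $\Sigma$ to obtain $B$. Run VMHT with $f(x)=\|Ax-b\|^2/m$ and $\kappa=12\kappa_0^2$. In case 1 we have $k=s$. In case 2 we have $k=O(s+r+sr/\log n)$, and we give the $i$th call failure probability $\delta/(4i^2)$. All calls then succeed with probability at least $1-\delta/2$.

Replace $K$ by $\min\{K,n\}$. In both cases
$$K+\log\binom nK+\log(1/\delta)\le C_1m_0,$$
where $C_1$ depends only on $\kappa_0$.

For $m\ge K$, the singular values of an $m\times K$ standard Gaussian matrix lie within $\sqrt K+u$ of $\sqrt m$, except with probability $2e^{-u^2/2}$ [23]. Apply this to the columns of $A$ in a set $X$ of size $K$, multiplied by $(\Sigma_{XX})^{-1/2}$, and take a union bound over $X$. If $C$ is large enough, then with probability at least $1-\delta/4$,
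$$\tfrac12\|d\|_\Sigma^2\le\|Ad\|^2/m\le\tfrac32\|d\|_\Sigma^2\qquad(\|d\|_0\le K).$$
Since $B\preceq\Sigma\preceq4\kappa_0^2B$, Assumption A follows.

Let $\Pi_X$ be the orthogonal projection onto the span of the columns of $A$ in $X$. Given $A$, Gaussian concentration gives $\|\Pi_X\eta\|\le\sigma(\sqrt K+u)$, except with probability $e^{-u^2/2}$. By another union bound, $\max_X\|\Pi_X\eta\|\le C_2\sigma\sqrt{m_0}$ with probability at least $1-\delta/4$. As $\nabla f(x^*)=-2A^T\eta/m$, we obtain
$$\nu\le\frac2m\sqrt{\frac{\kappa m}2}\,\max_X\|\Pi_X\eta\|\le C_2\sigma\sqrt{2\kappa m_0/m}.$$
Theorem 3.1(2) and the inequalities $\|d\|_B\le\|d\|_\Sigma\le2\kappa_0\|d\|_B$ complete the proof. $\square$

**Remark 3.** The squared error $\sigma^2s\log(en/s)/m$ in case 1 is the minimax order already for $\Sigma=I$ [24]. So a fixed number of outliers, however extreme, does not prevent a polynomial-time method from attaining this order. Case 2 needs only $O(s\log n)$ measurements as long as $r=O(\min\{s,\log n\})$. There is no conflict with the evidence for an $s^2$ barrier in [15], because the metric here is built from $\Sigma$.

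## 4. Conclusions and perspectives

The thresholding step that VMEPIHT avoids is NP-hard to perform exactly, but it can be approximated to any relative accuracy for every fixed quasi-Newton memory, whatever the conditioning. With the metric of Lemma 3.2, it yields a method whose guarantees depend on the bulk of the spectrum and on the number of outliers, but not on their size.

The results are theoretical. We have not run numerical experiments, and the polynomial in Theorem 2.3 has high degree. We do not know whether the term $sq/t$ in Theorem 2.5 is optimal, or when a metric satisfying Assumption A can be learned from secant pairs alone.
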